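# FAILURE OF THE EXTENDED DIFFERENTIABILITY OF THE CONTROL-STATE MAPPING FOR THE SCHRÖDINGER EQUATION WITH SUPERCRITICAL DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone control system $y_t-i\Delta y+|y|^\rho y=f+v$ in $\mathbb R^n$, or in a smooth bounded domain with the Neumann condition. Its control-state mapping is Lipschitz for all $n$ and $\rho>0$. For $s\ge0$ and $(n-2s)\rho>4$ we construct a source $f\in L_1(0,T;H^s)$ for which this mapping has no derivative in a smooth direction, even in the sense of distributions. In $\mathbb R^n$ and for $0\le s\le1$ the range is exact: if $(n-2s)\rho\le4$ and $f+v\in L_1(0,T;H^s)$, the mapping has a Gateaux derivative at $v$ with values in $L_2$.

**Keywords:** optimal control, Schrödinger equation, nonlinear damping, control-state mapping, extended derivative.

**AMS Subject Classification:** 49K20, 35Q55, 49J50.

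## 1. Problem statement

Serovajsky [15] studied an elliptic Neumann problem with the nonlinearity $|y|^\rho y$. The Inverse Function Theorem applies to it when $(n-2)\rho\le4$, which is condition (8) of that paper. He removed this condition by means of the *extended derivative*, whose difference quotients need only converge in a larger state space $Y_*$ and for directions from a smaller control space $V_*$. The paper closes by suggesting that the same can be done for other nonlinear systems, parabolic equations among them.

We find a limit of this program. The method works without restrictions for the operators $\partial_t-(\alpha+i)\Delta$ with $\alpha>0$. For $\alpha=0$ the system is still monotone and well posed, but no weakening of the topology, down to that of distributions, restores the derivative in general. For sources with values in $H^1(\mathbb R^n)$, the condition $(n-2)\rho\le4$ becomes necessary and sufficient.

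Let $\Omega$ be $\mathbb R^n$ or a smooth bounded domain, $n\ge1$, and let $Q=(0,T)\times\Omega$. We consider the equation

$$y_t-i\Delta y+|y|^\rho y=f+v\quad\text{in }Q \tag{1}$$

with the conditions

$$y(0)=0,\qquad \partial y/\partial\nu=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\rho>0$ and the functions are complex valued. We identify $\mathbb C$ with $\mathbb R^2$ and put $a\cdot b=\operatorname{Re}a\bar b$. Derivatives are real linear. The norm and real scalar product of $L_2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L_2(Q)$. We write $L_pL_r$ for $L_p(0,T;L_r(\Omega))$, and similarly $L_pH^s$. The source $f$ belongs to $L_1L_2$ and the control $v$ to $V=L_2(Q)$. Put

$$q=\rho+2,\quad \gamma=\frac n2-\frac2\rho,\quad \mathcal L=\partial_t-i\Delta,\quad g(y)=|y|^\rho y,\quad Ay=\mathcal Ly+g(y).$$

The state space is $Y=C([0,T];L_2(\Omega))\cap L_q(Q)$. The equation $\mathcal Lz=F$ means that $\frac d{dt}(z,\lambda)=(iz,\Delta\lambda)+(F,\lambda)$ for all $\lambda\in L_q(\Omega)$ in the domain of the Neumann Laplacian.

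We have $g(b)-g(a)=B(a,b)(b-a)$, where $B(a,b)=\int_0^1g'(a+\theta(b-a))\,d\theta$. The symmetric matrix $g'(a)$ has the eigenvalues $|a|^\rho$ and $(\rho+1)|a|^\rho$. Hence

$$c(|a|+|b|)^\rho\le B(a,b)\le C(|a|+|b|)^\rho \tag{3}$$

with positive constants depending only on $\rho$.

Equation (1) is one of the model problems of Lions [14, Chapter 1, Section 10]. We need the following standard facts.

**Lemma 1.1.** *Let $2\le r\le q$, $z\in L_\infty L_2\cap L_qL_r$ and $\mathcal Lz=F\in L_1L_2+L_{q'}L_{r'}$. Then $z\in C([0,T];L_2(\Omega))$ and*

$$\|z(t)\|^2=\|z(0)\|^2+2\int_0^t(F,z)\,dt'. \tag{4}$$

*Proof.* By the equation, $z$ is weakly continuous in $L_2(\Omega)$. The operators $J_\epsilon=(1-\epsilon\Delta)^{-1}$ are contractions of $L_p(\Omega)$, $1<p<\infty$, and tend strongly to the identity. The time derivative of $J_\epsilon z$ is $i\Delta J_\epsilon z+J_\epsilon F\in L_1L_2+L_{q'}L_{r'}$. Mollification in time gives (4) for $J_\epsilon z$ and $J_\epsilon F$, and we let $\epsilon\to0$. The norm of $z$ is then continuous, so $z$ is strongly continuous. ∎

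**Lemma 1.2.** *For $F\in L_1L_2$ the problem $Ay=F$, $y(0)=0$ has a unique solution in $Y$. Two such solutions satisfy*

$$\sup_t\|y-\tilde y\|\le\|F-\tilde F\|_{L_1L_2},\qquad \int_Q(|y|+|\tilde y|)^\rho|y-\tilde y|^2\le C\|F-\tilde F\|_{L_1L_2}^2. \tag{5}$$

*Proof.* The estimates and uniqueness follow from (3) and (4). Let $\pi_m$ be the projection of $\mathbb C$ onto the disc of radius $m$. The problem with the Lipschitz nonlinearity $g\circ\pi_m$ has a solution $y_m$. We have

$$g(\pi_ma)\cdot a=|\pi_ma|^q+m^{\rho+1}|a-\pi_ma|.$$

So (4) bounds $y_m$ in $L_\infty L_2$ and $\pi_my_m$ in $L_q(Q)$, and gives $y_m-\pi_my_m\to0$ in $L_1(Q)$. Along a subsequence, $y_m$ and $\pi_my_m$ have a common weak limit $y$, and $g(\pi_my_m)\rightharpoonup\xi$ in $L_{q'}(Q)$. Then $\mathcal Ly+\xi=F$, $y(0)=0$ and $y_m(T)\rightharpoonup y(T)$. Comparing (4) for $y_m$ and $y$, we get $\limsup\int_Qg(\pi_my_m)\cdot\pi_my_m\le\int_Q\xi\cdot y$. Minty's argument gives $\xi=g(y)$. ∎

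Let $y(v)$ be the solution of (1), (2). Given $\chi>0$, $y_d\in L_2(Q)$ and a closed convex set $U\subset V$, we consider the problem

$$\text{(P)}\qquad \text{minimize }\ I(v)=\frac\chi2\int_Q|v|^2+\frac12\int_Q|y(v)-y_d|^2\ \text{ over }v\in U.$$

Earlier examples of nondifferentiability for this nonlinearity concern elliptic equations [15], [16] and the heat equation [17]. They exclude the Gateaux derivative in the norm of the state space, and leave weaker derivatives available. Recent work obtains derivatives even for nonsmooth monotone problems, such as elliptic equations with a non-Lipschitz power [7] and, directionally, the bilateral parabolic obstacle problem [4]. For Schrödinger equations with nonlinear damping, well-posedness and long time behavior are studied in [1]. The known pathologies of supercritical Hamiltonian Schrödinger equations [6] rest on the loss of uniform continuity, which (5) rules out here. We know of no earlier example in which the solution of an equation with this monotone nonlinearity has no directional derivative in the sense of distributions.

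## 2. Weak nonlinear system

By analogy with [15], we call the system *weak nonlinear* for sources in $L_1H^s$ if

$$(n-2s)\rho\le4,\quad\text{that is,}\quad\gamma\le s. \tag{6}$$

Fix $v_0,h\in V$. Put $y_\sigma=y(v_0+\sigma h)$, $z_\sigma=(y_\sigma-y_0)/\sigma$ and $B_\sigma=B(y_0,y_\sigma)$. Then

$$\mathcal Lz_\sigma+B_\sigma z_\sigma=h,\qquad z_\sigma(0)=0. \tag{7}$$

As in [15], the linearized problem

$$\mathcal Lz+B_0z=h,\qquad z(0)=0 \tag{8}$$

is posed in a weighted space, here $Y_0=\{z\in L_\infty L_2:\ |y_0|^{\rho/2}z\in L_2(Q)\}$. The first lemma does not require (6).

**Lemma 2.1.** *Every sequence $\sigma\to0$ has a subsequence along which $z_\sigma\rightharpoonup z$ and $B_\sigma^{1/2}z_\sigma\rightharpoonup B_0^{1/2}z$ in $L_2(Q)$, and $z_\sigma(t)\rightharpoonup z(t)$ for all $t$. The limit belongs to $Y_0$ and solves* (8).

*Proof.* By (5), $z_\sigma$ is bounded in $L_\infty L_2$, $B_\sigma^{1/2}z_\sigma$ is bounded in $L_2(Q)$, and $y_\sigma\to y_0$ in $L_q(Q)$. Hence $B_\sigma^{1/2}\to B_0^{1/2}$ in $L_{2q/\rho}(Q)$. The product of this sequence and a weakly convergent sequence in $L_2(Q)$ converges weakly in $L_{q'}(Q)$. Using this twice, we identify the limits of $B_\sigma^{1/2}z_\sigma$ and $B_\sigma z_\sigma$. It remains to pass to the limit in the integrated form of (7). ∎

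**Lemma 2.2.** *Let $\Omega=\mathbb R^n$, $0\le s\le1$, $f+v_0\in L_1H^s$, and let* (6) *hold. Then every solution $z\in Y_0$ of* (8) *satisfies*

$$\|z(t)\|^2+2\int_0^t\|B_0^{1/2}z\|^2dt'=2\int_0^t(h,z)\,dt'. \tag{9}$$

*Proof.* We may lower $s$ to $\max(\gamma,0)$, so that $s<n/2$. Put $F=f+v_0$ and $\Phi=|y_0|^{q/2}$. Estimate (5) for $y_0$ and its spatial translates gives

$$\|\Phi(\cdot+a)-\Phi\|_{L_2L_2}\le C\|F(\cdot+a)-F\|_{L_1L_2},\qquad a\in\mathbb R^n.$$

Therefore $\Phi\in L_2H^s$. This is clear for $s=0$, and for $s=1$ it follows from difference quotients. For $0<s<1$ we square, integrate against $|a|^{-n-2s}da$ and use Minkowski's inequality. The Sobolev embedding now gives $y_0\in L_qL_m$ with $m=qn/(n-2s)$.

Define $r\in(2,q]$ by $1/r=1/2-\rho/(2m)$. Hölder's inequality gives $B_0z=B_0^{1/2}(B_0^{1/2}z)\in L_{q'}L_{r'}$. Define $p$ by

$$\frac2p=n\Big(\frac12-\frac1r\Big)=\frac{(n-2s)\rho}{2q}.$$

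Then $2<q\le p<\infty$ by (6). For such a pair, the Strichartz estimate [5, Theorem 2.3.3] says that the solution of $\mathcal Lz=F_1$, $z(0)=0$ lies in $L_pL_r$ whenever $F_1\in L_1L_2+L_{p'}L_{r'}$. Thus $z\in L_qL_r$, and Lemma 1.1 applies. ∎

**Theorem 2.1.** *Under the assumptions of Lemma* 2.2, *the mapping $y(\cdot):V\to L_2(Q)$ and the functional $I$ are Gateaux differentiable at $v_0$. The derivative $y'(v_0)h$ is the unique solution of* (8) *in $Y_0$.*

*Proof.* Equality (9) with $h=0$ gives uniqueness. So the whole family converges as in Lemma 2.1, and the limit is linear and bounded in $h$. Each $z_\sigma$ satisfies (9) with $B_\sigma$ in place of $B_0$. The right sides converge, and both terms on the left are weakly lower semicontinuous. Hence $\|z_\sigma(t)\|\to\|z(t)\|$, and $z_\sigma\to z$ in $L_2(Q)$ by dominated convergence. The claim for $I$ follows. ∎

In the terms of [15], this is $(V,L_2(Q);V,L_2(Q))$-extended differentiability. For $\rho=4/n$, the control of the critical Strichartz norm by the dissipation is already used in [1].

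## 3. Strong nonlinear system

Throughout this section $0\le s<\gamma$. We first describe the construction. Where the state $y_0$ is large, it absorbs the perturbation so strongly that it reflects it like a Dirichlet wall. With such walls we squeeze the perturbation towards a point and then expand it again. On the way we place infinitely many switches. A switch lets a weak perturbation pass, but diverts one of a prescribed amplitude and later returns it with a prescribed sign. Squeezing increases the effective amplitude, so $\sigma$ determines which switch acts.

For a state $y_0$ and an *amplitude* $\sigma>0$ put $G(\xi)=[g(y_0+\sigma\xi)-g(y_0)]/\sigma$. Equation (7) becomes

$$\mathcal Lz+G(z)=h. \tag{10}$$

In the following lemmas the time interval is $[0,\tau]$ and $z(0)$ is arbitrary.

**Lemma 3.1.** *Let $y_0,z,w\in Y$, let $z$ solve* (10), *and let $\mathcal Lw=h+e+b$ with $e\in L_1L_2$, $b\in L_{q'}L_{q'}$. Suppose that an integrable function $\mathcal E\ge0$ satisfies $(G(\xi)+b)\cdot(w-\xi)\le\mathcal E$ for all $\xi\in\mathbb C$ at almost every point. Then*

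$$\|z(\tau)-w(\tau)\|\le\|z(0)-w(0)\|+\|e\|_{L_1L_2}+\Big(2\iint\mathcal E\Big)^{1/2}. \tag{11}$$

*The following values of $\mathcal E$ are admissible:*

(a) *$\mathcal E=0$ at points where $b=-G(w)$;*

(b) *$\mathcal E=C_\rho(|y_0|^\rho a_1^2+\sigma^\rho a_2^q)$ at points where $|w|\le\min(a_1,a_2)$ and $|b|\le|y_0|^\rho a_1+\sigma^\rho a_2^{q-1}$.*

*Proof.* By (4), $\frac12\frac d{dt}\|z-w\|^2\le\int_\Omega\mathcal E+\|e\|\,\|z-w\|$, which gives (11). Assertion (a) is the monotonicity of $G$. In case (b), by (3), the product $(G(\xi)+b)\cdot(w-\xi)$ is at most

$$|y_0|^\rho\big(-c|\xi|^2+C|\xi|a_1+a_1^2\big)+\sigma^\rho\big(-c|\xi|^q+C|\xi|^{q-1}a_2+|\xi|a_2^{q-1}+a_2^q\big).$$

Young's inequality finishes the proof. ∎

In particular, let $\omega\in C_c^\infty(\Omega)$ and suppose that $y_0=0$ on $(0,\tau)\times\operatorname{supp}\omega$. Let $h=\theta'(t)\omega$, where $\theta$ is smooth and $|\theta|\le1$. Taking $w=\theta\omega$ and $b=0$, we get for $\sigma\le1$

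$$\|z(\tau)-\theta(\tau)\omega\|\le\|z(0)-\theta(0)\omega\|+\tau\|\Delta\omega\|+C\big(\tau\|\omega\|_{L_q}^q\big)^{1/2}. \tag{12}$$

We shall use the cubes $D=(-\pi/2,\pi/2)^n$ and $D'=D+(\pi,0,\dots,0)$. They are the two halves of the box $P=(-\pi/2,3\pi/2)\times(-\pi/2,\pi/2)^{n-1}$.

**Definition.** A *screen* of duration $\tau$ is a function $\eta\in C_c^\infty((0,\tau)\times P)$ such that $g(\eta)$ is smooth. Its *size* is $\|A\eta\|_{L_1(0,\tau;H^s(\mathbb R^n))}$, plus $\|A\eta\|_{L_2L_2}$ if $s\ge1$. The screen *carries $u$ to $u'$ with error $\varepsilon$ at amplitude $\sigma$* if

$$\|z(\tau)-u'\|\le\|z(0)-u\|+\varepsilon \tag{13}$$

for every $\Omega\supset P$ and every solution $z\in Y$ of (10) with $y_0=\eta$ and $h=0$.

When screens are placed one after another in time, their errors, durations and sizes at most add up. For $0<R\le1$ put

$$u_R(x)=R^{-n/2}u(x/R),\qquad \eta^R(t,x)=R^{-2/\rho}\eta(t/R^2,x/R).$$

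If $\eta$ carries $u$ to $u'$ at amplitude $\sigma$, then $\eta^R$ carries $u_R$ to $u'_R$ at amplitude $\sigma R^\gamma$ with the same error. For this it suffices that $\Omega\supset RP$. The scaling multiplies the duration by $R^2$ and the size by at most $R^{\gamma-s}$.

A *cell* is a set $\{(t,x):0<t<\tau,\ x\in R(t)K\}$, where $K$ is an open box, $R$ is smooth and positive on $[0,\tau]$, and $R(t)K\subset P$. Its *layer* $\Lambda$ is the part where $\operatorname{dist}(x/R(t),\partial K)<4\delta$, and $\Lambda(t)$ is the section of the layer at time $t$.

**Lemma 3.2.** *For one cell, or two disjoint cells, and all small $\delta>0$, there is a screen $\eta_\delta$ supported in the cells with the following property. Let $u_j\in Y\cap L_2H^1$ vanish outside the $j$-th cell and satisfy*

$$\mathcal Lu_j+\kappa_j\sigma^\rho g(u_j)=e_j\in L_1L_2,\qquad\kappa_j\in\{0,1\},$$

*in the sense of distributions inside it. Then $\eta_\delta$ carries $\sum u_j(0)$ to $\sum u_j(\tau)$ at amplitude $\sigma$ with error*

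$$\sum_j\Big[\|e_j\|_{L_1L_2}+C_0(1-\kappa_j)\big(\sigma^\rho\|u_j\|^q_{L_qL_q}\big)^{1/2}+C_1\beta_j(\delta)\Big], \tag{14}$$

*where*

$$\beta_j(\delta)=\|\nabla u_j\|_{L_2(\Lambda_j)}+\sum_{t=0,\tau}\|u_j(t)\|_{L_2(\Lambda_j(t))}+\kappa_j\big(\sigma^\rho\|u_j\|_{L_q(\Lambda_j)}^q\big)^{1/2}.$$

*In particular $\beta_j(\delta)\to0$ as $\delta\to0$. The constant $C_0$ depends only on $\rho$. The constant $C_1$ depends also on the boxes and on bounds for $R$, $1/R$, $|\dot R|$.*

*Proof.* We treat one cell. For two cells we add the screens and the comparison functions, whose supports lie in disjoint cells.

Let $d=\operatorname{dist}(\cdot,\partial K)$. Take cutoffs $\zeta_1,\zeta_2\in C_c^\infty(K)$ with values in $[0,1]$ and derivatives of order $k$ bounded by $C_k\delta^{-k}$. We require $\zeta_1=0$ for $d\le2\delta$ and $\zeta_1=1$ for $d\ge3\delta$. We require $\zeta_2=1$ for $2\delta\le d\le3\delta$ and $\zeta_2=0$ unless $\delta<d<4\delta$. Take also a cutoff $\zeta_0\in C_c^\infty(0,\tau)$ equal to $1$ on $J=[\delta^2,\tau-\delta^2]$, with $|\zeta_0'|\le C\delta^{-2}$. Let $\vartheta(a)=e^{1-1/a}$ for $a>0$ and $\vartheta(0)=0$. All positive powers of $\vartheta$ are smooth, so

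$$\eta_\delta=\delta^{-2/\rho}\,\vartheta\big(\zeta_0(t)\zeta_2(x/R(t))\big) \tag{15}$$

is a screen.

Put $\zeta=\zeta_1(x/R(t))$ and $w=\zeta u$. Since $w$ has compact spatial support, the boundary condition plays no role, and

$$\mathcal Lw=\zeta e-\kappa\sigma^\rho\zeta g(u)+b_0,\qquad b_0=u\,\mathcal L\zeta-2i\sum_k\partial_k\zeta\,\partial_ku.$$

The function $b_0$ vanishes outside $\Lambda$ and satisfies $|b_0|\le C(\delta^{-2}|u|+\delta^{-1}|\nabla u|)$. Each section of $\Lambda$ is a union of $2n$ slabs of width $O(\delta)$, and $u$ vanishes on their outer faces. Poincaré's inequality therefore gives

$$\delta^{-1}\|u\|_{L_2(\Lambda)}+\delta\|b_0\|_{L_2L_2}\le C\|\nabla u\|_{L_2(\Lambda)}. \tag{16}$$

Apply Lemma 3.1 with $b=1_Jb_0-\kappa\sigma^\rho\zeta g(u)$. The rest of $\mathcal Lw$ is $\zeta e+(1-1_J)b_0$. Its $L_1L_2$ norm is at most $\|e\|_{L_1L_2}+\sqrt2\,\delta\|b_0\|_{L_2L_2}$.

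Use (a) outside the cell and, if $\kappa=1$, everywhere outside $\Lambda$. At the other points use (b) with $a_1=|u|+\delta^2|b_0|$ and $a_2=|u|$. This is allowed because $\eta_\delta^\rho=\delta^{-2}$ wherever $1_Jb_0\ne0$. Since $\eta_\delta^\rho\le\delta^{-2}1_\Lambda$, estimate (16) gives $\iint\eta_\delta^\rho a_1^2\le C\|\nabla u\|^2_{L_2(\Lambda)}$. Finally $|u-w|\le|u|1_\Lambda$, and (14) follows. ∎

Let $\varphi=(2/\pi)^{n/2}\prod_k\cos x_k$ on $D$, extended by zero, and let $\psi$ be its translate to $D'$. Both have norm one. In the cell $R(t)D$, direct differentiation shows that

$$u=\exp\Big(\frac{i\dot R|x|^2}{4R}-in\int_0^t\frac{dt'}{R^2}\Big)\varphi_{R(t)}\quad\text{satisfies}\quad\mathcal Lu=\frac{i\ddot R|x|^2}{4R}\,u. \tag{17}$$

We always take $R(t)=R_*(t/\tau)$, where the smooth profile $R_*:[0,1]\to(0,1]$ is constant near its endpoints. Then the right side of the equation in (17) is $O(1/\tau)$ in $L_1L_2$.

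The next lemma squeezes the perturbation to any depth, with bounds independent of the depth.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $M(\varepsilon)\ge1$ with the following property. For every integer $m\ge1$ there are screens $\eta^-,\eta^+$ supported in $D$, of duration and size at most $M(\varepsilon)$. At all amplitudes $\sigma\le2^{-m\gamma}/M(\varepsilon)$ they carry, with error $\varepsilon$, the function $\pm\varphi$ to $\pm\varphi_{2^{-m}}$ and the function $\pm\varphi_{2^{-m}}$ to $\pm\varphi$, respectively.*

*Proof.* Fix a profile going from $1$ to $1/2$. Let $\tau$ be a large integer multiple of $\tau_0=2\pi/\int_0^1R_*^{-2}$. In (17) we then have $u(0)=\varphi$ and $u(\tau)=\varphi_{1/2}$, and $|u|+|\nabla u|\le C$ independently of $\tau$. Apply Lemma 3.2 with $\kappa=0$ and $\delta=\tau^{-3}$. The resulting screen carries $\pm\varphi$ to $\pm\varphi_{1/2}$ with error $C/\tau+C(\sigma^\rho\tau)^{1/2}$. By (15), its size is at most $C\tau^l$ for some $l=l(\rho,s)$.

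For $j=0,\dots,m-1$ take this screen with

$$\tau=\tau^{(j)}=N\tau_0\min(j+1,m-j)^2$$

and scale it by $2^{-j}$. Here $N$ is a large integer. Let $\eta^-$ be the succession of these screens. Its duration and size are at most $\sum4^{-j}\tau^{(j)}$ and $C\sum2^{-j(\gamma-s)}(\tau^{(j)})^l$. Both sums are bounded independently of $m$. The error is at most

$$\frac CN+CN^{1/2}(\sigma2^{m\gamma})^{\rho/2}\sum_{k\ge1}k\,2^{-k\gamma\rho/2}.$$

We choose first $N$ and then $M(\varepsilon)$. For $\eta^+$ we reverse the profile and the order of the steps. ∎

For $0<r\le1$ let $E_r$ be the complex span of the orthonormal pair $\varphi_r,\psi$. Call a unitary map $W:E_r\to E_{r'}$ *realizable* if for every $\varepsilon>0$ there are a screen and a positive threshold such that, at all amplitudes below the threshold, the screen carries every $u$ in the unit ball of $E_r$ to $Wu$ with error $\varepsilon$. Products of realizable maps are realizable.

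**Lemma 3.4.** *The diagonal maps $\varphi_r\mapsto e^{ia}\varphi_{r'}$, $\psi\mapsto e^{ib}\psi$, with real $a,b$, are realizable. So are the maps $W_\theta=1+(e^{i\theta}-1)\Pi$ of $E_1$, where $\theta$ is real and $\Pi$ is the orthogonal projection onto $\mathbb C(\varphi+i\psi)$.*

*Proof.* Choose a profile from $r$ to $r'$ for which $k_*=\int_0^1R_*^{-2}$ is irrational. Apply Lemma 3.2, with $\kappa_j=0$, to multiples of (17) in the cell $R(t)D$ and of $e^{-int}\psi$ in the fixed cell $D'$. By Kronecker's theorem, $(e^{-ink_*\tau},e^{-in\tau})$ is arbitrarily close to $(e^{ia},e^{ib})$ for some arbitrarily large $\tau$. We choose $\tau$, then $\delta$, then the threshold. This gives the diagonal maps.

Next let $S$ be the linear Dirichlet evolution in $P$ over the time $2\pi$. It multiplies the mode

$$\sin\frac{k(x_1+\pi/2)}2\prod_{j\ge2}\cos x_j$$

by $e^{-i\pi k^2/2}$. This factor is $-i$ for the modes that are even about $x_1=\pi/2$, and $1$ for the odd ones. Hence

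$$S(\varphi+\psi)=-i(\varphi+\psi),\qquad S(\varphi-\psi)=\varphi-\psi.$$

The solutions starting in $E_1$ are bounded in $H^1_0(P)$. They are also bounded functions, by the one-dimensional Sobolev embedding in $x_1$. Lemma 3.2 with the fixed cell $P$ shows that $S|_{E_1}$ is realizable. On $E_1$ we have $S^3=S^{-1}$ and $S^{-1}\varphi=\frac{1+i}2(\varphi+i\psi)$. Thus $W_\theta=S^3\operatorname{diag}(e^{i\theta},1)S$. ∎

The nonlinear damping of the perturbation itself enters in the following lemma.

**Lemma 3.5.** *For all $\varepsilon,\bar\sigma>0$ there are a screen and numbers $0<\sigma^\circ<\sigma^*\le\bar\sigma$ with the following property. With error $\varepsilon$, every $u=a\varphi+b\psi$ with $\|u\|\le1$ is carried to $u$ at amplitudes $\sigma\le\sigma^\circ$, and to $b\psi$ at amplitude $\sigma^*$.*

*Proof.* Choose $\ell>0$, and then $r$ with $1/r\in\mathbb N$, so that

$$C_0(\ell\|\psi\|_{L_q}^q)^{1/2}\le\varepsilon,\qquad(\rho\ell)^{-1/\rho}(\pi r)^{n/2}\le\varepsilon.$$

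Realize with error $\varepsilon$ the diagonal maps $E_1\to E_r$ and $E_r\to E_1$ with zero phases. Take $\tau\in2\pi\mathbb N$ so large that $\sigma^*=(\ell/\tau)^{1/\rho}$ is below $\bar\sigma$ and below both thresholds. Between these two screens insert the screen $\eta_\delta$ of duration $\tau$ for the fixed cells $rD$ and $D'$.

For small amplitudes use Lemma 3.2 with the linear solutions $u_1=ae^{-int/r^2}\varphi_r$ and $u_2=be^{-int}\psi$. They return to their initial values at time $\tau$.

For the amplitude $\sigma^*$ keep $u_2$, with $\kappa_2=0$. Take $\kappa_1=1$, and let $u_1$ solve

$$\mathcal Lu_1+(\sigma^*)^\rho g(u_1)=0\ \text{ in }rD,\qquad u_1|_{\partial(rD)}=0,\qquad u_1(0)=a\varphi_r.$$

The Galerkin method with the Dirichlet eigenfunctions gives such a solution in $L_\infty H_0^1\cap L_qL_q$, because $\partial_kg(u)\cdot\partial_ku\ge0$ makes $\|\nabla u\|$ nonincreasing (compare [14, Chapter 1, Section 10]). Lemma 1.1 holds for the Dirichlet Laplacian with the same proof. Together with Hölder's inequality it gives

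$$\frac d{dt}\|u_1\|^2=-2(\sigma^*)^\rho\|u_1\|_{L_q}^q\le-2(\sigma^*)^\rho(\pi r)^{-n\rho/2}\|u_1\|^{\rho+2}.$$

Therefore $\|u_1(\tau)\|\le(\rho\ell)^{-1/\rho}(\pi r)^{n/2}\le\varepsilon$.

Choose $\delta$ so that $C_1\sum\beta_j(\delta)\le\varepsilon$ in both cases, for all $u$ in a finite $\varepsilon$-net of the unit ball. By (13), passing from the net to the ball costs at most $2\varepsilon$. Finally choose $\sigma^\circ$ small. The total error is at most $7\varepsilon$, and $\varepsilon$ was arbitrary. ∎

**Lemma 3.6.** *Let $\varepsilon,\bar\sigma>0$, $0<r\le1$ and $c\in\{1,-1\}$. There are screens $\xi^-,\xi^+$ and numbers $0<\sigma^\circ<\sigma^*\le\bar\sigma$ such that, with error $\varepsilon$,*

(a) *at amplitudes $\sigma\le\sigma^\circ$, the screen $\xi^-$ carries $\varphi$ to $\varphi_r$, and $\xi^+$ carries $\pm\varphi_r$ to $\pm\varphi$;*

(b) *at amplitude $\sigma^*$, the screen $\xi^-$ carries $\varphi$ to $\psi$, and $\xi^+$ carries $\psi$ to $c\varphi$.*

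*Proof.* We have $W_\pi\varphi=-i\psi$, $W_\pi\psi=i\varphi$ and $W_\pi^2=1$. The $\psi$-component of $W_\theta\psi$ is $(1+e^{i\theta})/2$. Choose $N$ so that

$$\Big(\frac{1+e^{i\pi/N}}2\Big)^N=i\cos^N\frac\pi{2N}$$

is within $\varepsilon/2$ of $i$.

Let $Z$ consist of $N$ repetitions of a screen for $W_{\pi/N}$ followed by the screen of Lemma 3.5. Up to the errors of its components, $Z$ acts as $W_\pi$ at small amplitudes. At amplitude $\sigma^*$ it multiplies the vectors $b\psi$, $|b|\le1$, by the number displayed above.

Let $\xi^-$ consist of screens for $W_\pi$, then $Z$, then the diagonal map $\varphi\mapsto\varphi_r$, $\psi\mapsto\psi$. Let $\xi^+$ consist of screens for the diagonal map $\varphi_r\mapsto\varphi$, $\psi\mapsto-c\psi$, then $Z$, then $W_\pi$. Take each component with error $\varepsilon/(4N+4)$. The unitary components are chosen first, and Lemma 3.5 is then applied with $\sigma^*$ below $\bar\sigma$ and below all their thresholds.

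Now (a) follows from $W_\pi^2=1$. In (b) the successive vectors are

$$\varphi\to-i\psi\to\psi\to\psi,\qquad\psi\to-c\psi\to-ic\psi\to c\varphi.\qquad∎$$

We can now assemble the example.

**Theorem 3.1.** *Let $\Omega$ be $\mathbb R^n$ or a smooth bounded domain. Let $s\ge0$, $(n-2s)\rho>4$ and $0<\varepsilon<1$. There exist*

- *a source $f$, compactly supported in $Q$ and smooth outside one point, with $\|f\|_{L_1H^s}\le\varepsilon$, and also $\|f\|_{L_2(Q)}\le\varepsilon$ if $s\ge1$;*
- *functions $h,\mu\in C_c^\infty(Q)$ with $\|h\|_{L_1L_2}=\|\mu\|_{L_1L_2}=1$;*
- *a sequence $\sigma_k\downarrow0$*

*such that*

$$(-1)^k\Big\langle\mu,\frac{y(\sigma_kh)-y(0)}{\sigma_k}\Big\rangle\ge1-\varepsilon,\qquad k=1,2,\dots \tag{18}$$

*Proof.* We may assume $0\in\Omega$. Put $\varepsilon_k=2^{-k}\varepsilon$, $M_k=M(\varepsilon_k)$ for $k\ge1$, and $M_0=1$.

*Choice of the switches.* Use (12) with $\theta=1$ and a function $\omega\in C_c^\infty(D')$ within $\varepsilon_k$ of $\psi$. It gives $d_k>0$ such that

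$$\|z(\tau)-\psi\|\le\|z(0)-\psi\|+3\varepsilon_k \tag{19}$$

for solutions of (10) in any domain containing $P$, provided that $h=0$, $\tau\le d_k$, $\sigma\le1$ and $y_0=0$ on $(0,\tau)\times D'$. Choose a power of two $r_k\le1$ with $4r_k^2M_k\le d_k$. Apply Lemma 3.6 with $\varepsilon_k$, $r_k$, $c=(-1)^k$ and $\bar\sigma=1/M_{k-1}$. This gives $\xi_k^\pm$, $\sigma_k^\circ$ and $\sigma_k^*$. Let $N_k$ be $2M_k$ plus the durations and sizes of $\xi_k^-$ and $\xi_k^+$.

*Choice of the scales.* Choose successively powers of two $R_k\le1$ so small that $R_1\overline P\subset\Omega$ and

$$R_{k+1}\le r_kR_k/4,\qquad R_{k+1}^\gamma\le\sigma_k^\circ R_k^\gamma,$$

$$N_kR_k^{\gamma-s}\le\varepsilon_k,\qquad N_kR_k^2\le2^{-k-1}\min\{T,\ d_1R_1^2,\dots,d_{k-1}R_{k-1}^2\}.$$

Let $\eta_k^\pm$ be the screens of Lemma 3.3 for $\varepsilon_k$ and $2^{-m}=R_{k+1}/(r_kR_k)$. The $k$-th *descent* is $(\xi_k^-)^{R_k}$ followed by $(\eta_k^-)^{r_kR_k}$. The $k$-th *ascent* is $(\eta_k^+)^{r_kR_k}$ followed by $(\xi_k^+)^{R_k}$. Together they have duration at most $N_kR_k^2$ and size at most $\varepsilon_k$.

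*The state and the source.* Starting at $t_-=T/4$, place the descents in the order $1,2,\dots$. They accumulate at a time $t_*$. From $t_*$ on, place the ascents in the order $\dots,2,1$. They end at a time $t_+\le3T/4$. Let $y_0$ be the sum of all these screens, and let $f$ be the sum of their images under $A$.

The time supports are disjoint, so each partial sum of $y_0$ is the state for the corresponding partial sum of $f$. By (5), $y_0=y(0)$. The source has the stated bounds and is smooth outside $(t_*,0)$.

*The perturbation.* Put $\sigma_k=\sigma_k^*R_k^\gamma$. This sequence decreases to zero, and

$$\sigma_k\le\sigma_{j+1}\le\min\{\sigma_j^\circ R_j^\gamma,\ R_{j+1}^\gamma/M_j\}\qquad\text{for }j<k.$$

Consider the amplitude $\sigma_k$. By Lemmas 3.6(a) and 3.3, for $j<k$ the $j$-th descent carries $\varphi_{R_j}$ to $\varphi_{R_{j+1}}$, and the $j$-th ascent carries $\pm\varphi_{R_{j+1}}$ to $\pm\varphi_{R_j}$. Each does so with error $2\varepsilon_j$. By Lemma 3.6(b), the screen $(\xi_k^-)^{R_k}$ carries $\varphi_{R_k}$ to $\psi_{R_k}$, and $(\xi_k^+)^{R_k}$ carries $\psi_{R_k}$ to $(-1)^k\varphi_{R_k}$.

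The time between these last two screens is at most

$$2M_kr_k^2R_k^2+\sum_{j>k}N_jR_j^2\le d_kR_k^2.$$

During this time $y_0$ is supported in $R_kD$, because $R_jP\subset R_kD$ for $j>k$. So the scaled form of (19) applies on this whole interval, across $t_*$. Adding the errors, we find that every solution $z\in Y$ of (10) with $\sigma=\sigma_k$ and $h=0$ on $(t_-,t_+)$ satisfies

$$\|z(t_+)-(-1)^k\varphi_{R_1}\|\le\|z(t_-)-\varphi_{R_1}\|+5\varepsilon. \tag{20}$$

*The direction and the observation.* Take $\omega\in C_c^\infty(\Omega)$ with $\|\omega\|=1$ and $\|\omega-\varphi_{R_1}\|\le\varepsilon$. Put $h=a_-(t)\omega$ and $\mu=a_+(t)\omega$. Here $a_\pm\ge0$ are smooth, have integral one, and are supported in $(t_--d,t_-)$ and $(t_+,t_++d)$, respectively. The state $y_0$ vanishes on these intervals. Let $\theta(t)=\int_0^ta_-$. For small $d$, estimate (12) gives

$$\|z_\sigma(t)-\theta(t)\omega\|\le\varepsilon\qquad\text{for }t\le t_-,\ 0<\sigma\le1. \tag{21}$$

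Then (20) and (12) give $\|z_{\sigma_k}(t)-(-1)^k\omega\|\le9\varepsilon$ on $(t_+,t_++d)$. This is (18) with $9\varepsilon$ in place of $\varepsilon$. Running the construction with $\varepsilon/9$ proves the theorem. ∎

By (5), the left side of (18) never exceeds $1$. So the oscillation is, up to $\varepsilon$, the largest that the Lipschitz bound permits.

**Corollary 3.1.** *For the source of Theorem* 3.1, *the mapping $y(\cdot)$ has no extended derivative at $v=0$ for any space of directions $V_*$ dense in $V$ and any space $Y_*$ continuously embedded in $\mathcal D'(Q)$. The linearized problem* (8) *with $h=0$ has a nonzero solution in $Y_0$.*

*Proof.* A dense space $V_*$ contains some $\tilde h$ with $\|\tilde h-h\|_{L_1L_2}<1-\varepsilon$. By (5) and (18), the difference quotients in the direction $\tilde h$, tested with $\mu$, do not converge. Next, Lemma 2.1 applied to even and to odd $k$ gives two solutions of (8), which differ by (18). We take their difference. ∎

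Thus the step of [15] that fails here is the identification of the weak limit through the uniqueness of a linear problem. Combining the two theorems gives the exact range.

**Corollary 3.2.** *Let $\Omega=\mathbb R^n$ and $0\le s\le1$. The following are equivalent:*

(a) *$(n-2s)\rho\le4$;*

(b) *for every $f\in L_1H^s$, the mapping $y(\cdot):V\to L_2(Q)$ is Gateaux differentiable at $0$;*

(c) *for every $f\in L_1H^s$ and $h\in C_c^\infty(Q)$, the quotient $[y(\sigma h)-y(0)]/\sigma$ converges in $\mathcal D'(Q)$ as $\sigma\downarrow0$.*

Several ingredients of the construction are known in other settings. That strong absorption acts as a Dirichlet wall is a form of the quantum Zeno effect [11]. Formula (17) is the classical transformation for a dilating cavity [3], and control by slow motion of walls is developed in [10]. The map $S$ is a fractional revival in a square well [2]. The alternation of small rotations and absorptions in Lemma 3.6 is the interaction-free measurement scheme of [13], and nonlinear absorption is used for a Zeno gate in [12]. Descending through all scales and returning with an outcome that depends on a parity follows the examples of non-selection for transport equations [8], [9]. What we add is the realization of all these operations by a single state of (1), whose source has any prescribed regularity $s<\gamma$, in such a way that the nonlinearity itself selects the scale.

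## 4. Other problems

The failure also affects the cost functional, and it can occur at the optimal control.

**Theorem 4.1.** *Let $s\ge0$ and $(n-2s)\rho>4$. There are $f\in L_1H^s$, $y_d\in L_2(Q)$ and $h\in C_c^\infty(Q)$ such that $v=0$ is the unique solution of* (P) *with $U=\{\sigma h:0\le\sigma\le1\}$, and $I$ has no one-sided derivative at $0$ in the direction $h$.*

*Proof.* Take $f,h,\mu$ from Theorem 3.1 with $\varepsilon=1/10$, and put $y_d=y(0)-\mu-4h$. Then

$$\frac{I(\sigma h)-I(0)}\sigma=\langle\mu+4h,z_\sigma\rangle+\frac\sigma2\int_Q\big(\chi|h|^2+|z_\sigma|^2\big).$$

For $0<\sigma\le1$ we have $|\langle\mu,z_\sigma\rangle|\le1$, and $|\langle h,z_\sigma\rangle-1/2|\le\varepsilon$ by (21). So the quotient is positive. By (18), its lower limit is at most $3/2$ and its upper limit is at least $5/2$. ∎

The sources without a derivative are dense in $L_1H^s$ when $s\ge0$ and $(n-2s)\rho>4$. Indeed, we can replace any source on a short interval $(0,T_1)$ by the example for that interval, and later values do not affect the state there. If $(n-2)\rho>4$, the same argument with $s=1$ shows that, for each fixed $f\in L_2(Q)$, the controls without a derivative are dense in $V$.

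Finally we consider the parabolic equation

$$y_t-(\alpha+i)\Delta y+|y|^\rho y=f+v,\qquad\alpha>0, \tag{22}$$

with the conditions (2). For it the expectation of [15] is correct, however small $\alpha$ is.

**Theorem 4.2.** *For all $n\ge1$, $\rho>0$, $\alpha>0$ and $f\in L_1L_2$, the control-state mapping of* (22), (2) *is everywhere Gateaux differentiable from $V$ to $L_2(Q)$.*

*Proof.* Intersect $Y$ and $Y_0$ with $L_2H^1$. Lemmas 1.1, 1.2 and 2.1 remain valid, with the additional term $2\alpha\int_0^t\|\nabla z\|^2$ on the left of the energy equality. By the proof of Theorem 2.1, it suffices to establish this equality, for almost all $t$, for every solution $z\in Y_0$ of the linearized problem.

Here $z_t=(\alpha+i)\Delta z+h-B_0z$ belongs to $L_2(0,T;(H^1)')+L_{q'}(Q)$. Extend $z$ by zero for $t<0$, and let $z^\epsilon$ be its average over $(t-\epsilon,t)$. Test the averaged equation with $\pi_mz^\epsilon$. These functions converge to $\pi_mz$ weakly in $L_2H^1$ and strongly in $L_q(Q)$. Let $\Psi_m$ be the function on $\mathbb C$ with gradient $\pi_m$ and $\Psi_m(0)=0$. For almost all $t$ we obtain

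$$\int_\Omega\Psi_m(z(t))+\int_0^t\big[((\alpha+i)\nabla z,\nabla\pi_mz)+(B_0z,\pi_mz)\big]dt'=\int_0^t(h,\pi_mz)\,dt'.$$

We have $|\nabla\pi_mz|\le|\nabla z|$ and $0\le B_0z\cdot\pi_mz\le B_0z\cdot z$. Dominated convergence as $m\to\infty$ gives the energy equality. ∎

## 5. Conclusions

In the elliptic problem of [15], a large exponent changes the spaces in which the derivative exists. For equation (1) it can destroy the derivative altogether, although the nonlinearity is the same and the solution depends on the control in a Lipschitz way. Monotonicity and a priori estimates are therefore not enough for the extended derivative method. In $\mathbb R^n$, for $\alpha\ge0$ and $0\le s\le1$, the extended derivative exists for all right sides in $L_1H^s$ exactly when $\alpha>0$ or $(n-2s)\rho\le4$.

Three questions are not settled here. The positive result for $\alpha=0$ is proved only in $\mathbb R^n$, so we do not know whether (6) is sufficient in bounded domains. For $s>1$ we do not know whether it is sufficient when $1<\gamma\le s$. Finally, our example has a source in $L_2(Q)$ when $(n-2)\rho>4$, and Theorem 2.1 covers all such sources when $n\rho\le4$. For sources known only to lie in $L_2(Q)$, the exponents between these bounds remain open.

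## References

[1] Antonelli P., Carles R., Sparber C., (2015), On nonlinear Schrödinger type equations with nonlinear damping, Int. Math. Res. Not., 2015(3), pp. 740-762.

[2] Aronstein D.L., Stroud C.R., (1997), Fractional wave-function revivals in the infinite square well, Phys. Rev. A, 55, pp. 4526-4537.

[3] Berry M.V., Klein G., (1984), Newtonian trajectories and quantum waves in expanding force fields, J. Phys. A, 17, pp. 1805-1815.

[4] Blomeyer S., Christof C., (2026), Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.

[5] Cazenave T., (2003), Semilinear Schrödinger equations, Courant Lecture Notes, 10, Providence, Amer. Math. Soc.

[6] Christ M., Colliander J., Tao T., (2003), Ill-posedness for nonlinear Schrödinger and wave equations, arXiv:math/0311048.

[7] Christof C., (2024), Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.

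[8] Colombo M., Crippa G., Sorella M., (2023), Anomalous dissipation and lack of selection in the Obukhov-Corrsin theory of scalar turbulence, Ann. PDE, 9, article 21.

[9] De Lellis C., Giri V., (2022), Smoothing does not give a selection principle for transport equations with bounded autonomous fields, Ann. Math. Québec, 46, pp. 27-39.

[10] Duca A., Joly R., Turaev D., (2022), Control of the Schrödinger equation by slow deformations of the domain, arXiv:2203.00486.

[11] Facchi P., Pascazio S., Scardicchio A., Schulman L.S., (2001), Zeno dynamics yields ordinary constraints, Phys. Rev. A, 65, 012108.

[12] Franson J.D., Jacobs B.C., Pittman T.B., (2004), Quantum computing using single photons and the Zeno effect, Phys. Rev. A, 70, 062302.

[13] Kwiat P., Weinfurter H., Herzog T., Zeilinger A., Kasevich M.A., (1995), Interaction-free measurement, Phys. Rev. Lett., 74, pp. 4763-4766.

[14] Lions J.L., (1969), Quelques méthodes de résolution des problèmes aux limites non linéaires, Paris, Dunod, Gauthier-Villars.

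[15] Serovajsky S., (2010), Optimal control of the Neumann problem for the nonlinear elliptic equation without the differentiability of the control-state mapping, TWMS J. Pure Appl. Math., 1(1), pp. 106-122.

[16] Serovajsky S.Ya., (2010), The necessary optimality conditions for a nonlinear stationary system whose state functional is not differentiable with respect to the control, Russian Math. (Iz. VUZ), 54(6), pp. 26-38.

[17] Serovajsky S.Ya., (2013), Optimal control of nonlinear evolution systems in the case where the solution is not differentiable with respect to the control, Mat. Zametki, 93(4), pp. 586-603.
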